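# The Horizon Exponent of Reinforcement Learning with Lost Observations Is 7/4: An Option-Based Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In many control tasks, the state reaches the agent through a channel that drops it at random. Tabular problems of this kind are known to be learnable, but the cost of the losses has been identified only up to polynomial factors in the horizon $H$. In this work we determine that cost. We treat the actions played between two observations as one option, so that an episode with observation rate $\lambda$ contains $d\approx 1+\lambda H$ decisions. For $\lambda\le 1/2$, and once the numbers $S,A,K$ of states, actions and episodes exceed polynomial thresholds, we prove that the minimax regret is $\tilde\Theta(H^2d^{-1/4}\sqrt{SAK/\lambda})$. In particular, losing half of the observations changes the optimal rate from $H^{3/2}\sqrt{SAK}$ to $H^{7/4}\sqrt{SAK}$.

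## 1 Introduction

Reinforcement Learning (RL) theory usually assumes that the agent sees the state before every action. Under this assumption, the minimax regret of a finite-horizon tabular problem is $\tilde\Theta(\sqrt{H^3SAK})$ (Azar et al., 2017; Domingues et al., 2021). Sensors and communication links, however, deliver some observations late and lose others.

M. Chen et al. (2023) gave regret bounds for both defects. For delays, Lee and Jamieson (2026) have since found the optimal rate. For losses, the available bounds are $\tilde O(\sqrt{H^3S^2AK})$, up to a factor depending on the observation rate, and $\tilde O(H^4\sqrt{SAK})$ when losses are rare enough. These leave a basic question open: does losing a constant fraction of the observations cost more than a constant factor, and if so, how much?

We answer it with an idea from Hierarchical RL. Drappo, Metelli and Restelli (2023) analyze options in finite-horizon Semi-Markov Decision Processes (SMDPs). They charge the regret to the expected number $d$ of decisions in an episode, which is a renewal function, rather than to the $H$ primitive steps. A lossy channel imposes such a hierarchy on the agent, and the same quantity $d$ determines the optimal rate.

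**Contributions** (1) We prove that lost observations raise the horizon exponent of the regret from $3/2$ to at least $7/4$. (2) We give an algorithm that evaluates whole options and matches the lower bound in $H,S,A,K$ and $\lambda$, up to logarithms. (3) For its analysis, we prove an inequality for experimental designs that must serve many value functions at once. This inequality explains the unusual exponent.

**Outline** Section 2 defines the problem, and Section 3 explains where the rate comes from. Section 4 builds the SMDP, and Section 5 presents the algorithm. Sections 6 and 7 state the results and outline their proofs, and Section 8 reviews earlier work. Complete proofs are in the appendix.

## 2 Preliminaries

**Finite-Horizon MDPs** There are $S$ states, $A\ge2$ actions, a horizon $H\ge 2$ and a fixed initial state $s_1$. Action $a$ at stage $h$ has an unknown $S\times S$ transition matrix $P_{h,a}$. The rewards $r_h(s,a)\in[0,1]$ are known.

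**Lost observations** Let $e_1=1$, and let $e_2,\dots,e_H$ be independent Bernoulli variables with known mean $\lambda\in(0,1]$, independent of everything else. Before acting at stage $h$, the agent sees $s_h$ if $e_h=1$ and a blank otherwise. Lost states and their rewards are never revealed. This is the channel of M. Chen et al. (2023), with a constant rate.

**Regret** Let $J(\pi)$ be the expected return of a policy $\pi$ that acts on the observed history, and let $J^*=\max_\pi J(\pi)$. A learner that plays $\pi_k$ in episode $k$ has
$$\mathit{Regret}(K)=\sum_{k=1}^K\big(J^*-J(\pi_k)\big).$$

### 2.1 Notation

Set
$$d=1+\lambda(H-1),\qquad \iota=\log\frac{2SAHK}{\lambda\delta},\qquad \Lambda=\frac{SAH\iota}{\lambda},$$
where $\delta\in(0,1)$ is a failure probability. The letters $c,C$ denote positive absolute constants, and $\mathsf p$ denotes a quantity bounded by $\Lambda^C$. All three may change between occurrences. Distributions over states are row vectors. For nonnegative measures, $D^2(m,m')=\sum(\sqrt m-\sqrt{m'})^2$ is the squared Hellinger distance.

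## 3 Motivation and Intuition

A transition is seen at both ends with probability $\lambda^2$, so one might expect regret $\sqrt{H^3SAK}/\lambda$. This guess overlooks that a good policy acts differently when it is blind. An action may be worth playing only when the state is unseen. It must then be learned from mixtures of states.

The classical exponent $3/2$ comes from the law of total variance: most transitions have small variance for the value function that follows them. For a blind agent, that value function depends on the actions it has planned next. Data with small variance for one plan can have large variance for another.

We will show that the best attainable squared error for a plan scales with $H$ times its *standard deviation*, rather than with its variance. The variances of the $d$ plans in an episode sum to $O(H^2)$, so their standard deviations sum to $O(H\sqrt d)$. The guess is therefore too small by a factor $d^{1/4}$ when $\lambda\ge 1/H$.

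## 4 The Observation-Driven SMDP

A *decision state* $z=(t,s)$ records that $s$ is observed at stage $t$. The first one is $z_1=(1,s_1)$. An *option* is a sequence $o=(a_0,\dots,a_{H-1})$, executed until the next observation or the end of the episode. An observation makes the earlier history irrelevant. Hence $J^*$ is attained by a map $\mu$ from decision states to options. Every episode contains $d$ decision states in expectation.

A *node* is a tuple $y=(z,a_0,\dots,a_{i-1})$ of length $1\le i\le H-t$. Its stage is $t+i$ and its *type* is $(h,a)=(t+i-1,a_{i-1})$. Deleting its last action gives its parent $y^-$, which is $z$ if $i=1$. Put
$$P_y=P_{h,a},\qquad b_z=\delta_s,\qquad b_y=b_{y^-}P_y,\qquad \gamma_y=(1-\lambda)^{i-1}.$$
Let $Y(z,o)$ be the set of nodes formed from $z$ and prefixes of $o$.

The node $y$ is *reached* if $z$ occurs, its $i$ actions are played, and the $i-1$ intermediate observations are lost. Exactly one node $y_h$ is reached at each stage $h\ge2$. Given the earlier observations, $s_h$ has law $b_{y_h}$. If $q^\mu(z)$ is the probability of $z$, then $y\in Y(z,\mu(z))$ is reached with probability $w^\mu(y)=q^\mu(z)\gamma_y$. All other nodes have $w^\mu(y)=0$.

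We write $\mathbf P^\mu$ for the law of the observed episode. A bar or a prime indicates that the kernel $P$ is replaced by $\bar P$ or $P'$.

**Lemma 4.1 (Performance difference).** *Let $\alpha^\mu_y(j)$ be the expected remaining return of $\mu$ under $\bar P$, given that $y$ is reached in state $j$. Then*
$$J(\mu)-\bar J(\mu)=\sum_y w^\mu(y)\,b_{y^-}(P_y-\bar P_y)\,\alpha^\mu_y .$$

*Proof.* Replace $\bar P$ by $P$ one stage at a time, in increasing order. The replacement at stage $h$ changes the return by the terms of type $(h,\cdot)$. ∎

Finally, let $L=\min\{H,\lceil2\iota/\lambda\rceil\}$, so that $L\le C\iota H/d$. Let $\mathcal O$ contain the $A^L$ options that play a fixed default action after their first $L$ actions, and let $\Pi$ be the set of policies over $\mathcal O$. The restriction matters only after $L$ consecutive losses, so
$$J^*-\max_{\mu\in\Pi}J(\mu)\le H^2e^{-2\iota}\le 1/K. \tag{1}$$

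## 5 Algorithms

Each phase fits a rough pilot model, corrects the value of every option with fresh data, and discards poor policies. The constants $c_0,C_0$ are absolute and sufficiently large.

**Algorithm 1 (Option elimination).** Start with $\Pi_1=\Pi$. In phase $k=1,2,\dots$, set
$$n=2^{k-1}\lceil\Lambda^{c_0}\rceil,\qquad \theta=n^{-1/10},\qquad \epsilon_n=C_0\,\iota H^2d^{-1/4}\sqrt{SA/(\lambda n)}.$$

1. Choose $\bar P\in\mathrm{Pilot}(\Pi,\lceil\sqrt n\rceil)\cap\mathrm{Pilot}(\Pi_k,n)$. Let $\bar V(z)$ be its optimal value function over $\Pi$.
2. Let $\Pi_k'=\{\mu\in\Pi_k:\bar V(z_1)-\bar J(\mu)\le\theta\}$.
3. Choose a distribution $\nu$ on $\Pi'_k$ minimizing $\max_{\mu\in\Pi_k'}U(\mu,\nu)$, defined in (2).
4. Play $n$ episodes with independent policies drawn from $\nu$. For every $z$ and $o\in\mathcal O$, let $\hat Z(z,o)$ be the average of the statistic (3).
5. Put $\hat J(\mu)=\bar J(\mu)+\sum_z\bar q^\mu(z)\hat Z(z,\mu(z))$. Let $\Pi_{k+1}$ contain the $\mu\in\Pi_k'$ with $\hat J(\mu)\ge\max_{\Pi_k'}\hat J-2\epsilon_n$.

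Stop after $K$ episodes. If a required set is empty, play arbitrarily from then on.

### 5.1 Pilot Model

**Algorithm 2 ($\mathrm{Pilot}(\Pi',n)$).** Let $T=\lceil CS^2AH\iota\rceil$ and $N=\lfloor n/T\rfloor$. Let $\mathcal P_1$ contain all kernels. For $i=1,\dots,T$:

1. Choose $\mu_i\in\Pi'$ maximizing the Hellinger diameter of $\{\mathbf P'^{\mu}:P'\in\mathcal P_i\}$.
2. Play $\mu_i$ for $N$ episodes. Let $\mathbf Q_i$ be the maximum likelihood estimate of $\mathbf P^{\mu_i}$ over all kernels.
3. Set $\mathcal P_{i+1}=\{P'\in\mathcal P_i:D^2(\mathbf P'^{\mu_i},\mathbf Q_i)\le T/N\}$.

Return $\mathcal P_{T+1}$.

### 5.2 Option Evaluation

For $y\in Y(z,o)$, let $\alpha^o_y(j)$ be the expected remaining return under $\bar P$ when $y$ is reached in state $j$, the option $o$ is completed, and $\bar V$ is collected afterwards. Define
$$\tilde\alpha_y^o(j)=\alpha^o_y(j)-\bar b_y\alpha^o_y,\qquad \sigma(z,o)=1+\max_{y\in Y(z,o)}\gamma_y\sqrt{\mathrm{Var}_{\bar b_y}(\alpha^o_y)},$$
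where an empty maximum is zero. Also put
$$\phi_y=\bar b_{y^-}^{\top},\quad p_y(j)=\bar b_y(j)+\theta,\quad \rho=\frac{\theta}{\sqrt n},\quad \omega_h(s)=\frac1{\sqrt n}+\max_{\mu\in\Pi}\overline{\Pr}{}^{\mu}(s_h=s).$$
A node of type $(h,a)$ is *good* if $\phi_y(s)\le\omega_h(s)/\theta$ for all $s$.

We use one weighted regression for each type and each next state $j$. With $\bar w^\nu=\mathbb E_{\mu\sim\nu}\bar w^\mu$, its matrix is
$$\Sigma_{h,a,j}=\rho\,\mathrm{diag}(\omega_h)+\sum_{y\text{ good of type }(h,a)}\bar w^\nu(y)\frac{\phi_y\phi_y^\top}{p_y(j)} .$$
Write $\Sigma_{y,j}$ for the matrix of the type of $y$. The design criterion is
$$v(z,o)=\sum_{y\in Y(z,o)\text{ good}}\gamma_y^2\sum_j\tilde\alpha^o_y(j)^2\,\phi_y^\top\Sigma_{y,j}^{-1}\phi_y,\qquad U(\mu,\nu)=\sum_z\bar q^\mu(z)\frac{v(z,\mu(z))}{\sigma(z,\mu(z))}. \tag{2}$$

Now fix $(z,o)$. If a good node $x$ has the same type as a good node $y\in Y(z,o)$, set
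$$f_x(j)=\gamma_y\,\tilde\alpha^o_y(j)\,\frac{\phi_y^\top\Sigma_{y,j}^{-1}\phi_x}{p_x(j)}.$$
For all other nodes, set $f_x=0$. In an episode played with $\mu$, let $x^+$ be the node reached after $x$ if the observation at $x$ is lost. The statistic is
$$Z=\frac1\lambda\sum_{h=2}^He_h\big(g_{y_h}(s_h)-\bar b_{y_h}g_{y_h}\big),\qquad g_x=f_x-(1-\lambda)\bar P_{x^+}f_{x^+}, \tag{3}$$
with $g_x=f_x$ at stage $H$. The second term of $g_x$ compensates for the error in the estimated regressors.

## 6 Main Results

**Theorem 6.1.** *For every MDP and every $\lambda\in(0,1]$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathit{Regret}(K)\le C\iota\,\frac{H^2}{d^{1/4}}\sqrt{\frac{SAK}{\lambda}}+\Lambda^C .$$

The last term is polylogarithmic in $K$. The next theorem shows that the first term cannot be improved.

**Theorem 6.2.** *Let $\lambda\le1/2$, $H\ge C\log S$, $\min\{S,A\}\ge CH/(\lambda\sqrt d)$ and $K\ge CH^8(SA/\lambda)^3$. For every learner there is an MDP on which*
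$$\mathbb E[\mathit{Regret}(K)]\ge\frac{c}{(\log S)^{5/2}(\log H)^{1/2}}\cdot\frac{H^2}{d^{1/4}}\sqrt{\frac{SAK}{\lambda}} .$$

**Remark** The results concern statistical cost only. Algorithm 1 is not computationally efficient, and we have not optimized the thresholds on $K$.

### 6.1 Renewal Process

The observation times form a renewal process, and $d$ is its expected number of renewals in an episode. It enters the analysis through the following bound, proved in Appendix C.

**Lemma 6.3.** *For every $\mu\in\Pi$, $\ \sum_z\bar q^\mu(z)\,\sigma(z,\mu(z))\le4H\sqrt d$.*

### 6.2 Comparison with Full Observation

For $\lambda\ge1/H$ we have $\lambda H\le d\le2\lambda H$. Taking $\delta=1/K$ gives the following.

**Corollary 6.4.** *Let $1/H\le\lambda\le1/2$, $H\ge C\log S$, $\min\{S,A\}\ge C\sqrt{H/\lambda^3}$ and $K\ge(SAH/\lambda)^C$. The minimax expected regret is*
$$\tilde\Theta\big(H^{7/4}\lambda^{-3/4}\sqrt{SAK}\big).$$

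At $\lambda=1/2$, this exceeds the fully observed rate by a factor $H^{1/4}$, up to logarithms.

## 7 Proofs Sketch

### 7.1 Sketch proof of Theorem 6.1

Up to second-order terms, the error of the pilot model is a sum of linear functionals of $P-\bar P$, one for each option played. The statistic (3) estimates each functional with variance $O(v/\lambda)$. A union bound over options costs a factor $\sqrt{L\iota}$.

The main step is to find a design with $U=O(H^2SA)$ for all surviving policies at once. Cauchy–Schwarz and Lemma 6.3 then give $\sum_z\bar q^\mu(z)\sqrt v=O(d^{1/4}\sqrt{H^3SA})$.

### 7.2 Sketch proof of Theorem 6.2

An episode consists of many short rounds. Each round hides one choice that slightly reduces the probability of a rare harmful signal. Trying a choice is affordable only when the state is unseen.

In that case, a decoy state puts large probability on every signal except the fraction $d^{-1/2}$ that is harmful under the current plan. Those signals have total probability about $1/d$. An observed trial therefore gives information of order $d$ about a fraction $d^{-1/2}$ of the candidates, and of order $\sqrt d$ about the others. The average is $\sqrt d$ instead of $d$, which costs $d^{1/4}$ in regret.

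## 8 Related Works

Options are due to Sutton et al. (1999), and Fruit and Lazaric (2017) studied their regret in the average-reward setting. From Drappo et al. (2023) we take the finite-horizon SMDP viewpoint and the accounting by the expected number of decisions. We use none of their theorems. Their options are given in advance and estimated separately, whereas ours are exponentially many and must share data.

The closest work is that of M. Chen et al. (2023), whose bounds appear in Section 1. They allow stage-dependent observation rates, and their lower bound concerns delays. Lee and Jamieson (2026) obtain $\tilde\Theta(H\sqrt{D_{\max}SAK})$ for delays up to $D_{\max}$ with a time-homogeneous kernel, also using a union bound over action sequences. In their model, every transition is eventually seen.

Treating the actions between observations as one decision goes back at least to Hansen et al. (1996). G. Chen and Liew (2023) study planning over a lossy channel. Ryabchenko and Mou (2025) prove regret bounds for action-triggered observations, given an accurate feature map for action sequences. Our model is also a revealing POMDP, so general results give $\sqrt K$ regret with larger polynomial factors (Liu et al., 2022; F. Chen et al., 2023).

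Several of our tools are established ones:

- policy elimination with experimental design (Wagenmaker and Jamieson, 2022; Zhang et al., 2022);
- variance-weighted regression (Zhou et al., 2021);
- one-step correction of a pilot estimate (van der Vaart, 1998);
- likelihood bounds by bracketing (Wong and Shen, 1995);
- volumetric termination arguments (Jiang et al., 2017);
- tree-shaped hard instances (Domingues et al., 2021).

To our knowledge, Lemma D.3 and the masking construction of Appendix B are new.

## 9 Conclusions

Counting decisions instead of steps identifies the minimax regret of tabular RL over a lossy channel. A constant loss rate changes the horizon exponent from $3/2$ to $7/4$. It remains to find the optimal rate below our thresholds on $S$, $A$ and $K$, to describe the transition as $\lambda\to1$, and to treat unknown or state-dependent observation rates.

## A Detailed Proof of Theorem 6.1

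### A.1 Notation and Setting

Fix a completed phase, so that $n\le K$. None of the finitely many factors $\mathsf p$ used to analyze it depends on $c_0$. We choose $c_0$ so that $\mathsf p\sqrt\theta\le1$ for each of them, and so that $SH^2\theta\le1$.

Condition on the data collected through Step 1, and suppose that both pilot calls satisfy Lemma D.4. Write $\Delta=P-\bar P$, and let $\Delta_{h,a}(s)$ be row $s$ of $\Delta_{h,a}$. Put $m^\mu(y,s)=w^\mu(y)b_{y^-}(s)$. For all $\mu\in\Pi_k$,
$$D^2(\mathbf P^\mu,\bar{\mathbf P}^\mu)\le\frac{\mathsf p}n,\qquad \sum_y\bar w^\mu(y)D^2(\bar b_y,\phi_y^\top P_y)\le\frac{\mathsf p}n,\qquad D^2(m^\mu,\bar m^\mu)\le\frac{\mathsf p}n. \tag{4}$$
The first bound is Lemma D.4. The second follows from Lemma D.2 with the kernels exchanged. For the third, pass through the measure $w^\mu(y)\bar b_{y^-}(s)$. Its squared distance to $m^\mu$ is at most the quantity $F$ of Lemma D.2. Its squared distance to $\bar m^\mu$ is at most $HD^2(\mathbf P^\mu,\bar{\mathbf P}^\mu)$, by data processing at each stage.

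By the other pilot call, (4) holds for all $\mu\in\Pi$ with $\sqrt n$ in place of $n$. Take a policy attaining the maximum in $\omega_h(s)$, and make its option at $(h,s)$ start with $a$. Under $\bar P$, it reaches the node $((h,s),a)$ with probability at least $\lambda(\omega_h(s)-n^{-1/2})$. The second bound in (4), together with $\|\cdot\|_1\le 2D$, gives
$$\sum_{h,s,a}\omega_h(s)\,\|\Delta_{h,a}(s)\|_1^2\le\mathsf p/\sqrt n. \tag{5}$$

For $\mu\in\Pi$, the sum of $\bar w^\mu(y)\phi_y(s)$ over nodes of type $(h,\cdot)$ is at most $\omega_h(s)$. This has two consequences. First, Markov's inequality gives
$$\sum_{y\text{ not good}}\bar w^\mu(y)\le\theta HS. \tag{6}$$
Second, Lemma 4.1 with the kernels exchanged and (5) give $|J(\mu)-\bar J(\mu)|\le\mathsf p\,n^{-1/4}\le\theta/2$. Hence Step 2 does not remove a maximizer $\mu^*$ of $J$ over $\Pi$.

### A.2 Performance Difference over Options

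Define
$$\Gamma(z,o)=\sum_{y\in Y(z,o)\text{ good}}\gamma_y\,\phi_y^\top\Delta_y\alpha_y^o.$$

**Lemma A.1.** *For $\mu\in\Pi'_k$,*
$$\Big|J(\mu)-\bar J(\mu)-\sum_z\bar q^\mu(z)\Gamma(z,\mu(z))\Big|\le\mathsf p\sqrt{\theta/n}.$$

*Proof.* Lemma 4.1 states that $J-\bar J=\sum m^\mu G$, where $G(y,s)=\Delta_y(s)\alpha^\mu_y$. By (5), $\sum\bar m^\mu G^2\le\mathsf p/\sqrt n$. By Lemma D.1 and (4), replacing $m^\mu$ by $\bar m^\mu$ costs at most $\mathsf p\,n^{-3/4}$.

The remaining error is $\sum_y\bar w^\mu(y)\phi_y^\top\Delta_yG'_y$, where $G'_y=\alpha^\mu_y-\mathbb 1\{y\text{ good}\}\alpha_y^{\mu(z)}$.

Pointwise, $0\le\alpha_y^{\mu(z)}-\alpha_y^\mu\le H$. The sum of $\bar w^\mu(y)\bar b_y(\alpha_y^{\mu(z)}-\alpha_y^\mu)$ over the nodes of one stage is the gain, under $\bar P$, from acting optimally at all decision states from that stage on. By Step 2, this gain is at most $\theta$. With (6), we obtain
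$$\sum_y\bar w^\mu(y)\sum_j\bar b_y(j)G'_y(j)^2\le\mathsf p\,\theta.$$
Now apply Lemma D.1 to the measures $\bar w^\mu(y)(\phi_y^\top P_y)(j)$ and $\bar w^\mu(y)\bar b_y(j)$, whose distance is bounded in (4). ∎

### A.3 Confidence Intervals

**Lemma A.2.** *With probability at least $1-\delta/(3K)$, for all $z$ and $o\in\mathcal O$,*
$$|\hat Z(z,o)-\Gamma(z,o)|\le C\sqrt{\frac{v(z,o)L\iota}{\lambda n}}.$$

*Proof.* Fix $(z,o)$ and write $v=v(z,o)$. A good node $x$ satisfies $\phi_x^\top\Sigma_{x,j}^{-1}\phi_x\le1/(\rho\theta)$. The definitions of $f$ and $\Sigma$, with Cauchy–Schwarz, give
$$\sum_x\bar w^\nu(x)\sum_jp_x(j)f_x(j)^2\le v,\qquad \|f_x\|_\infty\le\frac{\sqrt v}{\theta\sqrt{\rho\theta}}=\sqrt{v\theta n}. \tag{7}$$
In particular, $|Z|\le\mathsf p\sqrt{v\theta n}$.

*Second moment.* Under $\bar P$, the summands in (3) are martingale differences. Jensen's inequality gives $\bar b_x(\bar P_{x^+}f_{x^+})^2\le\bar b_{x^+}f_{x^+}^2$, with squares taken entrywise. Also $\bar w^\mu(x^+)=(1-\lambda)\bar w^\mu(x)$. Hence (7) yields $\bar{\mathbb E}Z^2\le4v/\lambda$. By Lemma D.1 and (4),
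$$\mathbb EZ^2\le8v/\lambda+\mathsf p\,\theta v\le9v/\lambda.$$

*Mean.* For a fixed $\mu$, the expectation of $Z$ is $\sum_xw^\mu(x)(b_x-\bar b_x)g_x$. Collect the terms containing $f_x$, and use $b_z=\bar b_z$ at decision states. The coefficient of $f_x$ is
$$w^\mu(x)\big[(b_x-\bar b_x)-(b_{x^-}-\bar b_{x^-})\bar P_x\big]=w^\mu(x)\,b_{x^-}\Delta_x .$$
Thus $\mathbb EZ=\mathbb E_{\mu\sim\nu}\sum m^\mu G$, where $G(x,s)=\Delta_x(s)f_x$.

For good $x$, (5) gives $\sum_s\phi_x(s)\|\Delta_x(s)\|_1^2\le\mathsf p/(\theta\sqrt n)$. By (7), $\sum_x\bar w^\nu(x)\|f_x\|_\infty^2\le v/\theta$. Therefore
$$\mathbb E_{\mu\sim\nu}\sum\bar m^\mu G^2\le\frac{\mathsf p\,v}{\theta^2\sqrt n}=\mathsf p\,v\theta^3.$$
By Lemma D.1, replacing $m^\mu$ by $\bar m^\mu$ costs at most $\mathsf p\sqrt{v\theta/n}$.

Let $\Delta_y^j$ be column $j$ of $\Delta_y$, and let $\Omega_y=\mathrm{diag}(\omega_h)$ for $y$ of type $(h,a)$. After the replacement, the mean becomes
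$$\sum_x\bar w^\nu(x)\phi_x^\top\Delta_xf_x=\sum_{y\in Y(z,o)\text{ good}}\gamma_y\sum_j\tilde\alpha^o_y(j)\,\phi_y^\top\Sigma_{y,j}^{-1}(\Sigma_{y,j}-\rho\Omega_y)\Delta_y^j .$$
The rows of $\Delta_y$ sum to zero, so the part without $\rho$ equals $\Gamma(z,o)$. By Cauchy–Schwarz, $\Sigma_{y,j}\succeq\rho\Omega_y$ and (5), the other part has absolute value at most
$$\sqrt v\,\Big(\rho\sum_{y,j}(\Delta_y^j)^\top\Omega_y\Delta_y^j\Big)^{1/2}\le\mathsf p\sqrt{v\theta/n}.$$

*Deviation.* Apply Bernstein's inequality with a union bound over the at most $SHA^L$ pairs $(z,o)$. It gives
$$|\hat Z-\mathbb EZ|\le C\sqrt{vL\iota/(\lambda n)}+\mathsf p\sqrt{v\theta/n}.$$
The lemma follows because $\mathsf p\sqrt\theta\le1$. ∎

### A.4 Actual Proof

We first bound the design criterion. Fix any $\nu$ and a type $(h,a)$. Apply Lemma D.3 to the pairs $(\mu,y)$, where $y\in Y(z,\mu(z))$ for some $z$, and $y$ is good and of this type. Use the weights $\nu(\mu)\bar w^\mu(y)$, the vectors $\phi_y$ and $p_y$, and
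$$u_{\mu,y}(j)=\frac{\gamma_y\,\tilde\alpha_y^{\mu(z)}(j)^2}{H\,\sigma(z,\mu(z))}.$$
The hypotheses hold because $\sum_jp_y(j)\le2$ and, since $|\tilde\alpha|\le H$,
$$\sum_jp_y(j)u_{\mu,y}(j)^2\le\frac{\gamma_y^2\,\mathrm{Var}_{\bar b_y}(\alpha_y^{\mu(z)})+SH^2\theta}{\sigma(z,\mu(z))^2}\le1.$$
Summing over types gives $\mathbb E_{\mu\sim\nu}U(\mu,\nu)\le\sqrt2H^2SA$ for every $\nu$.

Matrix inversion is convex, so $U$ is convex and continuous in $\nu$. The minimax theorem gives
$$\min_\nu\max_\mu U(\mu,\nu)=\max_{\nu'}\min_\nu\mathbb E_{\mu\sim\nu'}U(\mu,\nu)\le\sqrt2H^2SA.$$
For the chosen design and every $\mu\in\Pi_k'$, Cauchy–Schwarz and Lemma 6.3 yield
$$\Big(\sum_z\bar q^\mu(z)\sqrt{v(z,\mu(z))}\Big)^2\le4H\sqrt d\cdot U(\mu,\nu)\le6H^3SA\sqrt d.$$
Combining this with Lemmas A.1 and A.2 and with $L\le C\iota H/d$, we get $|\hat J-J|\le\epsilon_n$ on $\Pi_k'$.

Each completed phase fails with probability at most $\delta/K$. Suppose that none fails. By induction, $\mu^*$ is never removed, and every policy that survives a phase is within $4\epsilon_n$ of it.

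The first phase costs at most $\Lambda^C$. Relative to $\mu^*$, a later phase costs at most $H\lceil\sqrt n\rceil+8n\epsilon_{n/2}$, and it starts only if $n\le2K$. Summing these geometric terms and using (1) proves the theorem. ∎

## B Proof of Theorem 6.2

Symbols introduced in this appendix are local to it.

### B.1 The Instances

Let $B=2^r$ be the largest power of two not exceeding $S/4$. Set
$$\ell=r+3,\quad T=\lfloor H/(2\ell)\rfloor,\quad p=\frac1{100H},\quad \kappa=\max\{\lambda,1/H\},\quad N=\lceil\sqrt d\rceil.$$
Let $k\ge1$ be the least integer with $N2^k\ge H/(\lambda\sqrt d)$. Define the *signals* and the *labels* by
$$\mathcal J=[N]\times\mathbb F_2^k,\qquad \mathcal V=[N]\times(\mathbb F_2^k\setminus\{0\}).$$
Then $|\mathcal V|\le|\mathcal J|\le4H/(\lambda\sqrt d)\le\min\{S/4,A-1\}$. For a label $v=(i,u)$, put
$$\chi_v(i',x)=\mathbb 1\{i'=i\}(-1)^{\langle u,x\rangle},\qquad \mathcal D_v=\{j\in\mathcal J:\chi_v(j)=-1\}.$$
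We have $|\mathcal D_v|=2^{k-1}$. The function $\chi_v$ sums to zero over $\mathcal J$, and also over $\mathcal D_{v'}$ for every $v'\ne v$.

One action is called *exit*, and the others are *ordinary*. Each ordinary action has a label and a direction, left or right. All labels and both directions occur.

An episode begins with $T$ rounds of $\ell$ stages. A round has the following layers:

- the $r+1$ levels of a binary tree, with a *healthy* and a *sick* copy of every vertex;
- a test layer, containing $\mathrm{arm}_w$ for each leaf $w$, and $\mathrm{decoy}_v$ and $\mathrm{carrier}_v$ for each label $v$;
- a signal layer, containing $\mathcal J$ and $\mathrm{witness}_v$ for each label $v$.

There is also an absorbing state *dead*, and a state *safe* that persists to the end of the round and then becomes the healthy root. Each stage uses at most $S$ states.

The episode starts at the healthy root. It *succeeds* if round $T$ leads to the healthy root. In that case it earns reward 1 at each remaining stage, of which there are at least $H/2$. All other rewards are zero.

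Sick vertices, arms, carriers and signals are *marked*. Exit sends a marked state to safe. It sends a healthy vertex, a decoy or a witness to dead. An ordinary action at a marked state first leads to dead with probability $p$. Apart from this, an ordinary action with label $v$ acts as follows.

| State | Next state |
|---|---|
| internal vertex | the child in the action's direction, with the same health |
| healthy leaf $w$ | $\mathrm{arm}_w$ or $\mathrm{decoy}_v$, each with probability $1/2$ |
| sick leaf | $\mathrm{carrier}_v$ |
| $\mathrm{arm}_w$ | each signal with probability $p2^{1-k}$, otherwise safe |
| $\mathrm{decoy}_{v'}$ | $\mathrm{witness}_{v'}$ with probability $1/2$, otherwise uniform on $\mathcal J\setminus\mathcal D_{v'}$ |
| $\mathrm{carrier}_{v'}$ | uniform on $\mathcal D_{v'}$ |
| $\mathrm{witness}_{v'}$ | healthy root if $v=v'$, otherwise dead |
| signal $j\notin\mathcal D_v$ | healthy root |
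| signal $j\in\mathcal D_v$ | sick root with probability $1-\kappa$, otherwise dead |

Let $\Xi$ be the set of triples $\xi=(w,a,v)$ consisting of a leaf, an ordinary action and a label. Each round may contain one *needle* $\xi\in\Xi$. The needle multiplies the probability of moving from $(\mathrm{arm}_w,a)$ to signal $j$ by $1+\varepsilon\chi_v(j)$, where $\varepsilon\le1/H$ is chosen below.

A round's actions *spell* $(w,a,v)$ if they are ordinary through the test layer, their directions lead to $w$, the label played at the leaf is $v$, and the test action is $a$.

### B.2 Regret in One Episode

A history is *settled* if dead has been observed, or if in the current round safe has been observed or exit has been played. At an unsettled history, an action is *compliant* if:

1. it is exit exactly when the current observation is a marked state; and
2. if it is ordinary and played at the signal layer, it repeats the label played at the leaf.

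At a settled history every action is compliant. A *violation* is an action that is not compliant.

Fix any pattern of losses and suppose that play is compliant. From a healthy vertex, or from any live state that has just been observed, the round leads to the healthy root with probability at least $1-3p$. Since $3pT\le0.02$, we obtain:

**(F)** Given a compliant history in which dead has not been observed, under compliant continuation all rounds from the last observation onward lead to the healthy root with probability at least $0.98$.

A round with a needle is *missed* if its test state is an unobserved arm and its actions do not spell the needle. By the zero-sum properties of $\chi_v$, the transition from one root to the next depends on a compliant policy only through misses. Compared with spelling the needle, a miss moves conditional probability $(1-\lambda)(1-p)^2p\varepsilon$ from the healthy root to the sick root and to dead, in proportions $1-\kappa$ and $\kappa$.

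Let $\pi^\circ$ be a compliant policy that always aims at the needle. Let $W_t$ and $W_t'$ be its success probabilities from the healthy and sick roots of round $t$, before the channel acts. Then $W_{T+1}=1$, $W'_{T+1}=0$, $W_t\ge(1-3p)W_{t+1}$ and $W_t\ge0.98$.

Under compliant play, a sick root leads to the healthy root with some probability $\zeta\le\lambda\ell$, because this requires an observation. It leads to the sick root with probability at most $(1-\zeta)(1-\kappa)$. Since $\kappa\ge6p$, the ratio $\varrho_t=(1-\kappa)W'_t/W_t$ satisfies
$$\varrho_t\le(1-\kappa/2)\big(\zeta+(1-\zeta)\varrho_{t+1}\big).$$
Backward induction gives $1-\varrho_t\ge\kappa/(\kappa+2\zeta)\ge1/(3\ell)$. Hence
$$W_t-(1-\kappa)W'_t\ge0.98/(3\ell). \tag{8}$$

For a deterministic policy $\pi$, let $\pi'$ follow $\pi$ until $\pi$ is about to commit its first violation. From then on, $\pi'$ is compliant, and it follows $\pi^\circ$ in later rounds.

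**Lemma B.1.** *We have*
$$W_1-\Pr{}^\pi(\text{success})\ge\frac p2\Pr{}^\pi(\text{violation})+\frac{p\varepsilon}{10\ell}\sum_t\Pr{}^{\pi'}(\text{round }t\text{ is missed}).$$

*Proof.* We prove two statements by backward induction on $t$. The first is the analogous inequality for episodes started at the healthy root of round $t$. The second is that no policy succeeds from the sick root of round $t$ with probability above $W_t/(1-\kappa)$. Both are trivial for $t=T+1$.

Assume both for all later rounds, and let $t'\ge t$. The sick root is entered only through the last row of the table. So from any state of round $t'$, every policy succeeds with probability at most $W_{t'+1}$. Since $W_{t+1}\le W_t/(1-\kappa)$, this proves the second statement.

Now condition on a history at which $\pi$ commits its first violation, in round $t'$. There are two cases.

- *A marked state is observed.* Then $\pi$ plays an ordinary action and succeeds with probability at most $(1-p)W_{t'+1}$. The policy $\pi'$ exits and succeeds with probability $W_{t'+1}$.
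- *No marked state is observed.* Then $\pi$ exits or uses a wrong label. Any observations in this round have been healthy vertices, decoys or witnesses. By (F) and the table, the current state is one that this action kills with probability at least $0.98/4$. So $\pi$ succeeds with probability at most $0.76$, while $\pi'$ succeeds with probability at least $0.98$.

In both cases, $\pi$ loses at least $p/2$ relative to $\pi'$. Finally, telescoping over rounds shows that $\pi'$ falls short of $W_t$ by exactly
$$\sum_{t'\ge t}\Pr{}^{\pi'}(\text{round }t'\text{ is missed})\,(1-\lambda)(1-p)^2p\varepsilon\,\big(W_{t'+1}-(1-\kappa)W'_{t'+1}\big).$$
Apply (8) and $\lambda\le1/2$. ∎

### B.3 Information in One Episode

**Lemma B.2.** *Fix $t>T/2$, the needles of the other rounds, and a deterministic policy. Let $\mathbf P_\xi$ be the law of the observed episode when round $t$ has needle $\xi$, and let $\mathbf P_0$ be its law when round $t$ has none. Then*
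$$\frac1{|\Xi|}\sum_\xi\mathrm{KL}(\mathbf P_0,\mathbf P_\xi)\le I+C\varepsilon^2\,\mathbf P_0(\text{violation}),\qquad I=\frac{C(p\varepsilon)^2\lambda\sqrt d\,\ell\log H}{SA}.$$

*Proof.* The likelihood ratio of every observed prefix lies in $[1-\varepsilon,1+\varepsilon]$. Hence the conditional divergence after the first violation is at most $C\varepsilon^2$. Up to that time, the policy agrees with a compliant one that does not depend on $\xi$. By the chain rule, it suffices to prove the bound $I$ for compliant policies.

Condition on the loss pattern and on the history through the test stage of round $t$. Their joint law does not depend on $\xi$. If the test state is observed or the history is settled, the perturbed transition is not used.

Otherwise, the actions spell some $(w,a,v')$, and only needles of the form $(w,a,v)$ matter. By the Markov property, only the first later observation carries information.

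*The signal layer is not observed.* The law of the next root changes only if $v=v'$. For that needle, data processing bounds the divergence by that of the perturbed transition, which is at most $Cp\varepsilon^2$.

*The signal layer is observed.* Let $b$ be the law of its state under $\mathbf P_0$. The needle changes $b(j)$ by at most $p\varepsilon2^{-k}|\chi_v(j)|$, and by at most $b(j)/2$. Each signal lies in the support of fewer than $2^k$ functions $\chi_v$. Bounding KL by $\chi^2$, the sum of the divergences over $v$ is at most
$$2(p\varepsilon)^2\,2^{-k}\sum_{j\in\mathcal J}\frac1{b(j)}. \tag{9}$$
For $j\notin\mathcal D_{v'}$, the decoy and (F) give $b(j)\ge1/(5|\mathcal J|)$.

For $j\in\mathcal D_{v'}$, let $m$ count the consecutive rounds just before $t$ that contain no observation. Set $m=0$ if round $t$ has an observation before its signal layer. Let $m'=\min\{m,\lfloor1/\kappa\rfloor\}$.

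By (F), each of the $m'$ rounds before $t$ starts healthy and leads to the sick root with probability at least $cp$. The state then stays sick and reaches $\mathcal D_{v'}$ in round $t$ with probability at least $(1-p)^H(1-\kappa)^{m'}\ge c$. These $m'$ events are disjoint. Adding the contribution of the arm in round $t$ gives
$$b(j)\ge cp(1+m')2^{-k}\qquad(j\in\mathcal D_{v'}).$$

The variable $m$ is independent of whether the signal layer is observed. It satisfies $m\le t-2$, and $\Pr(m=i)\le2\lambda\ell$ for $i<t-2$. Therefore
$$\mathbb E\frac1{1+m'}\le\kappa+2\lambda\ell(1+\log H)+\frac1{t-1}\le C\kappa\ell\log H.$$

Insert these bounds in (9), weight this case by its probability $\lambda$, and add the first case:
$$\sum_\xi\mathrm{KL}(\mathbf P_0,\mathbf P_\xi)\le C(p\varepsilon)^2\Big[\frac1p+\lambda|\mathcal J|\Big(N+\frac{\kappa\ell\log H}{pN}\Big)\Big].$$
To conclude, use $1/p\le100\lambda\sqrt d\,|\mathcal J|$, $\ \kappa/p\le100d$, $\ \sqrt d\le N\le2\sqrt d$ and $|\Xi|\ge SA|\mathcal J|/32$. ∎

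### B.4 Actual Proof

Given its internal randomness and the earlier episodes, a learner plays a deterministic policy in each episode. Choose $\varepsilon$ so that $KI=0.01$. Then $\varepsilon^2\le CH^2SA/(\lambda K)$, and the assumption on $K$ ensures $\varepsilon\le1/H$.

Let $R$ be the learner's largest expected regret over all placements of needles, including those that leave some rounds empty. We may assume $R\le H^2\sqrt{SAK/\lambda}$, since otherwise the theorem holds.

By Lemma B.1, the expected number of episodes with a violation is at most $400R$ on every instance. Over $K$ episodes, the second term in Lemma B.2 therefore contributes at most
$$C\varepsilon^2R\le CH^4(SA/\lambda)^{3/2}K^{-1/2}\le0.01.$$
By the chain rule, the average divergence for the whole interaction is at most $0.02$.

Now draw independent uniform needles for the rounds $t>T/2$. The actions of a round spell at most one triple. By the inequalities of Pinsker and Jensen, the expected fraction of episodes in which round $t$ spells its needle is at most $1/|\Xi|+0.1\le0.2$.

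Under $\pi'$, the test state is an unobserved arm with probability at least $0.98/4$. Hence
$$\Pr{}^{\pi'}(\text{round }t\text{ is missed})\ge0.24-\Pr{}^\pi(\text{round }t\text{ spells its needle})-\Pr{}^\pi(\text{violation}).$$
Insert this in Lemma B.1. The violation terms are absorbed, because $Tp\varepsilon/(10\ell)\le p/2$. We obtain
$$R\ge\frac H2\cdot\frac{p\varepsilon}{10\ell}\cdot\frac T2\cdot0.04K\ge\frac{cH^2}{\ell^2}\sqrt{\frac{SAK}{\lambda\sqrt d\,\ell\log H}}.$$
Since $\ell\le C\log S$, the theorem follows. ∎

## C Renewal Processes

*Proof of Lemma 6.3.* Work under $\bar P$. For the option $o=\mu(z)$, let $\tau$ be its duration, $R$ its total reward and $z'$ the next decision state. Set $\bar V(z')=0$ if the episode ends. Put $X=R+\bar V(z')\in[0,H]$ and $Q=\mathbb EX\le\bar V(z)$. Then
$$\mathrm{Var}X\le\mathbb E\bar V(z')^2-\bar V(z)^2+2H\,\mathbb ER+2H(\bar V(z)-Q).$$
Sum with weights $\bar q^\mu(z)$. The first two terms telescope to a nonpositive number. The rewards sum to $\bar J(\mu)$, and the gaps sum to $\bar V(z_1)-\bar J(\mu)$. Hence $\sum_z\bar q^\mu(z)\mathrm{Var}X\le2H^2$.

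Let $y\in Y(z,o)$ have length $i$ and stage $h$. From $z$, it is reached with probability $\gamma_y$. Given this event and the states up to $h$, the mean of $X$ is $R'+\alpha^o_y(s_h)$, where $R'\in[0,i]$ is the reward collected so far. Therefore
$$\mathrm{Var}X\ge\gamma_y\mathrm{Var}\big(R'+\alpha^o_y(s_h)\mid y\text{ reached}\big).$$
Since also $\gamma_yi\le\mathbb E\tau$, we get $\sigma(z,o)\le1+\sqrt{\mathrm{Var}X}+\mathbb E\tau$.

The weights $\bar q^\mu(z)$ sum to $d$, and the weighted durations sum to $H$. By Cauchy–Schwarz, the total is at most $d+H\sqrt{2d}+H\le4H\sqrt d$. ∎

## D Useful Lemmas

**Lemma D.1 (Change of measure).** *For nonnegative measures $m,\bar m$ with $D=D(m,\bar m)$, and any function $G$,*
$$\Big|\sum(m-\bar m)G\Big|\le2D\Big(\sum\bar mG^2\Big)^{1/2}+D^2\|G\|_\infty,\qquad \sum mG^2\le2\sum\bar mG^2+2D^2\|G\|^2_\infty.$$

*Proof.* Let $u=\sqrt m-\sqrt{\bar m}$. Use $m-\bar m=2u\sqrt{\bar m}+u^2$ with Cauchy–Schwarz, and $m\le2\bar m+2u^2$. ∎

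**Lemma D.2 (Episode distance and node distances).** *For kernels $P,P'$ and $\mu\in\Pi$, the quantities*
$$D^2(\mathbf P^\mu,\mathbf P'^\mu),\qquad F=\sum_yw^\mu(y)D^2(b_y,b'_y),\qquad E=\sum_yw^\mu(y)D^2(b_y,b_{y^-}P'_y)$$
*are within a factor $\mathsf p$ of one another.*

*Proof.* Let $\eta_h$ be the expectation under $P$ of the squared distance between the two conditional laws of the observation at stage $h$. Then $\sum_h\eta_h=\lambda F$.

Replacing one conditional law at a time gives $D(\mathbf P^\mu,\mathbf P'^\mu)\le\sum_h\sqrt{\eta_h}$. Conversely, the triangle inequality through the $P'$-law of the first $h$ observations, with data processing, gives $\sqrt{\eta_h}\le2D(\mathbf P^\mu,\mathbf P'^\mu)$.

The same two principles give
$$\big|D(b_y,b'_y)-D(b_y,b_{y^-}P'_y)\big|\le D(b_{y^-},b'_{y^-}).$$
The right side vanishes when $y^-$ is a decision state, and $w^\mu$ is nonincreasing along an option. Hence $E\le4F$ and $F\le H^2E$. ∎

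**Lemma D.3 (One design for many value functions).** *Let $w_i\ge0$, $\phi_i\in\mathbb R^S$, $p_i(j)>0$ and $u_i(j)\ge0$ be finite families with*
$$\sum_jp_i(j)\le2,\qquad \sum_jp_i(j)u_i(j)^2\le1\qquad\text{for all }i.$$
*If the positive definite matrices $\Sigma_j$ satisfy $\Sigma_j\succeq\sum_iw_i\phi_i\phi_i^\top/p_i(j)$, then*
$$\sum_iw_i\sum_ju_i(j)\,\phi_i^\top\Sigma_j^{-1}\phi_i\le\sqrt2\,S.$$

*Proof.* Discard the indices with $w_i=0$. Since $\phi^\top\Sigma^{-1}\phi=\max_x(2x^\top\phi-x^\top\Sigma x)$, we may replace $\Sigma_j$ by its lower bound and work on the span of the $\phi_i$. The left side is invariant under a change of basis. So we may assume $\sum_iw_i\phi_i\phi_i^\top=I$, which gives $\sum_iw_i\|\phi_i\|^2\le S$.

For scalars $a_i$, let $M=\sum_iw_ia_i\phi_i\phi_i^\top$. Consider the weighted second-moment matrix of the stacked vectors $\big(\phi_i/\sqrt{p_i(j)},\ a_i\sqrt{p_i(j)}\,\phi_i\big)$. Its Schur complement is positive semidefinite, that is,
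$$M\Sigma_j^{-1}M\preceq\sum_iw_ia_i^2p_i(j)\phi_i\phi_i^\top.$$
Use this once with $a_i=1$, for which $M=I$. Use it again with $a_i=u_i(j)$, and call the resulting matrix $M_j$. Taking traces and summing over $j$ gives
$$\sum_j\mathrm{tr}\,\Sigma_j^{-1}\le2S,\qquad \sum_j\mathrm{tr}(M_j\Sigma_j^{-1}M_j)\le S.$$
The quantity to be bounded equals $\sum_j\langle\Sigma_j^{-1/2},\Sigma_j^{-1/2}M_j\rangle$ in the Frobenius inner product. Cauchy–Schwarz completes the proof. ∎

**Lemma D.4 (Pilot guarantee).** *Let $T\le n\le K$, with $T$ as in Algorithm 2. With probability at least $1-\delta/(3K)$, the output of $\mathrm{Pilot}(\Pi',n)$ contains $P$, and each of its elements $P'$ satisfies $D^2(\mathbf P^\mu,\mathbf P'^\mu)\le\mathsf p/n$ for all $\mu\in\Pi'$.*

*Proof.* *Estimation.* Fix a batch $i$. Round the entries of a kernel up to multiples of $1/(SHN)$. This produces a measure $u$ on observed episodes that dominates the kernel's law and has mass at most $1+2/N$. There are at most $(SHN+1)^{S^2AH}$ such measures.

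Over the $N$ episodes,
$$\mathbb E\prod\sqrt{u/\mathbf P^{\mu_i}}\le\exp\big(1-ND^2(u,\mathbf P^{\mu_i})/2\big).$$
For the measure obtained from the maximum likelihood kernel, the product is at least 1 and $D^2(u,\mathbf Q_i)\le2/N$. Markov's inequality and a union bound give $D^2(\mathbf Q_i,\mathbf P^{\mu_i})\le T/N$ for all $i$, with the stated probability. On this event, $P$ is never removed.

*Coverage.* For an array $\Delta$ of the same shape as $P$, define, with $0/0=0$,
$$\Phi_\mu(\Delta)=\Big(\sum_yw^\mu(y)\sum_j\frac{(b_{y^-}\Delta_y)(j)^2}{b_y(j)+|(b_{y^-}\Delta_y)(j)|}\Big)^{1/2}.$$
The function $x\mapsto|x|/\sqrt{b+|x|}$ is even and subadditive. By Minkowski's inequality, so is $\Phi_\mu$. Also $\Phi_\mu(\Delta)^2\le HS\|\Delta\|_\infty$. Comparing term by term, $\Phi_\mu(P'-P)^2$ is within a factor 4 of the quantity $E$ in Lemma D.2.

Consequently, there is $\xi$ with $1/n\le\xi^2\le\mathsf p/n$ such that $\Phi_{\mu_i}(P'-P)\le\xi$ for all $i$ and all $P'\in\mathcal P_{i+1}$.

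Suppose that for every $i\le T$ some $\Delta_i\in\mathcal P_i-P$ had $\Phi_{\mu_i}(\Delta_i)>T\xi$. Consider the sums of the $\Delta_i$ over two distinct subsets of $[T]$, and let $i$ be the first index where the subsets differ. By subadditivity, the difference of the two sums has $\Phi_{\mu_i}>T\xi-(T-1)\xi=\xi$.

Thus the $2^T$ subset sums are more than $1/(nHS)$ apart in the maximum norm. Their entries lie in $[-T,T]$, so
$$2^T\le(1+2TnHS)^{S^2AH}.$$
This is false for our choice of $T$.

Hence for some $i$ we have $\Phi_{\mu_i}(P'-P)\le T\xi$ on all of $\mathcal P_i$. By Lemma D.2, the Hellinger diameter of $\mathcal P_i$ under $\mu_i$ is at most $\mathsf p/\sqrt n$. The policy $\mu_i$ maximizes this diameter over $\Pi'$, and $P\in\mathcal P_{T+1}\subseteq\mathcal P_i$. The lemma follows. ∎
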